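# Global Convergence and Minimax Accuracy of Kernel Stochastic Declustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic declustering learns the background intensity and the triggering kernel of a space-time Hawkes process by alternately attributing events to their possible causes and smoothing the attributions. Because of the smoothing, the method is not a likelihood ascent, and the evidence for its convergence has been experimental. We consider subcritical processes of finite range whose two components are positive and Hölder continuous. We prove that, with probability tending to one, the fixed-bandwidth iteration has exactly one positive fixed point and converges to it geometrically from every positive initialization. The uniform error of the limit is at most a constant times that of the kernel estimator built from the true attribution probabilities. With observation horizon $T$, the minimax rate is therefore reached in $O(\log T)$ iterations, in every dimension and for every Hölder exponent in $(0,1]$. The proof combines an entropy inequality for the smoothing step with an expansion property of the observed catalog.

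**Keywords:** Hawkes processes, stochastic declustering, smoothed EM, global convergence, non-parametric latent-variable models, minimax estimation.

## 1. Introduction

The purpose of this paper is to give a convergence theory for kernel stochastic declustering, a standard method for learning self-exciting point processes. We analyze the iteration on a finite catalog, with both the background and the triggering mechanism unknown and non-parametric, and with no preliminary estimator.

The statistical problem is the following. We observe events $(t_i,x_i)$, $1\le i\le N$, in $(0,T]\times\mathcal Z$, with conditional intensity

$$
\lambda_f(t,x)=\mu(x)+\sum_{j:\,t_j<t}g(t-t_j,x-x_j),\qquad f=(\mu,g). \tag{1.1}
$$

Each event was produced either by the background $\mu$ or by an earlier event, but its cause is not recorded. Event $i$ thus has a list $\mathcal C_i$ of *candidates*: its own location, at which $\mu$ is evaluated, and its lags from earlier events, at which $g$ is evaluated. Declustering gives each candidate a probability proportional to the current value of $f$ and then forms a weighted kernel estimate:

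$$
f_{n+1}=\mathcal Ff_n,\qquad 
(\mathcal Ff)(v)=\frac1{X(v)}\sum_{i=1}^N\sum_{u\in\mathcal C_i}\frac{f(u)}{\lambda_f(t_i,x_i)}\,K(v,u). \tag{1.2}
$$

Here $K$ is a smoothing kernel of bandwidth $h$ and $X$ is the exposure, both defined in Section 2. Three questions arise. Does (1.2) converge? Does its limit depend on the initialization? Does the limit estimate the true pair $f_\star$? We first review what is known and then describe how we answer them.

### 1.1. Existing approaches to declustering

Zhuang, Ogata and Vere-Jones [28] introduced stochastic declustering with a kernel estimate of the background and a parametric triggering function. Marsan and Lengliné [18] estimated the triggering function by histograms. Mohler et al. [19] used kernel estimates for both components, sampled the attributions at each step, and applied the method to crime prediction. They assessed its convergence by simulation. Zhuang and Mateu [27] used weighted kernel estimates with edge corrections. Reinhart [20] surveys these methods.

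Parametric and penalized variants [25, 17, 26] increase an explicit objective. The iteration (1.2) is instead an instance of the smoothed EM algorithm of Silverman, Jones, Wilson and Nychka [22], which has no such interpretation in general. For smoothed EM, Latham and Anderssen [16] proved that fixed points exist, and Fan, Stafford and Brown [11] obtained global convergence for sufficiently large bandwidths; see also [6]. Consistency, however, requires the bandwidth to tend to zero. Eggermont and LaRiccia [10] restore an ascent property by a nonlinear smoothing step, which changes the algorithm. The statistical analysis of EM by Balakrishnan, Wainwright and Yu [2] concerns parametric models and initializations near the truth.

Statistical guarantees are available for other Hawkes estimators, including penalized least squares [21, 13], Wiener–Hopf methods [1] and posterior distributions [8]. For a known triggering mechanism, Bañales and Jaramillo [3] prove conditional consistency for projected estimating equations. They bound the event terms through their attribution weights and evaluate them with the compensator, and we use the same device to estimate $\mathcal Ff_\star$ in Appendix B.4. To our knowledge, neither convergence at vanishing bandwidth nor consistency has been established for (1.2).

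### 1.2. Entropy approach

#### 1.2.1. Entropy dissipation

Without smoothing, an EM step decreases a relative entropy between a reference parameter and the iterate [7, 24]. We show that smoothing increases this entropy by at most $o(1)$, *however large the entropy is*. This is what allows arbitrary initializations. It follows that the iterates are close to the truth in mean at most iteration times.

#### 1.2.2. Uniform control

A small mean error does not exclude small regions in which the estimate of $g$ is nearly zero. Such a region recovers unless the candidates that compete with it are also badly estimated. If every pair of regions of width $h$ occurred together in many lists, a law of large numbers would control this competition. In spatial dimension $d$ that requires $Th^{2(d+1)}\to\infty$, which fails at the optimal bandwidth already for Lipschitz functions and planar data. We use instead an expansion property: a small set can dominate the competitors only of a much smaller set. A bounded number of applications of this property removes the exceptional set.

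#### 1.2.3. Convergence and consistency

The two estimates give a stability result around any reference close to $f_\star$. Applied at $f_\star$, it yields a fixed point $\widehat f$ and bounds its error. Applied at $\widehat f$, it yields uniqueness and global geometric convergence. These are the conclusions of Theorem 4.1. For Hölder exponent $\alpha$, the resulting uniform error is of order $(\log T/T)^{\alpha/(2\alpha+d+1)}$, which no estimator can improve.

Section 2 specifies the model and the properties of the catalog that we need. Section 3 proves the deterministic stability result. Section 4 contains the main theorem, its version for sampled attributions, and the lower bound. Section 5 discusses the scope of the results. The probabilistic estimates are proved in the appendices.

## 2. Model and declustering iteration

### 2.1. Hawkes processes of finite range

Fix an integer $d\ge0$ and a range $\varrho\in(0,1)$, and put $D=d+1$. The spatial region and the window of lags are

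$$
\mathcal Z=[0,1]^d,\qquad \mathcal W=[0,1]\times[-\varrho,\varrho]^d .
$$

For $d=0$, the region is a point of measure one and the process is purely temporal. We regard $f=(\mu,g)$ as one function on the disjoint union $\mathcal D=\mathcal Z\sqcup\mathcal W$, and set $g=0$ outside $\mathcal W$. Distances are measured in the maximum norm within each of the two boxes and are infinite between them. We write $d_v$ for the dimension of the box containing $v$, and $|B|$ for the Lebesgue measure of $B\subset\mathcal D$.

The list $\mathcal C(t,x)$ consists of $x\in\mathcal Z$ and of those lags $(t-t_j,x-x_j)$, $t_j<t$, that lie in $\mathcal W$. Thus $\lambda_f(t,x)=\sum_{u\in\mathcal C(t,x)}f(u)$. Put $\mathcal C_i=\mathcal C(t_i,x_i)$, and let $L_i$ be its length.

The counting measure $\eta$ of the events starts with empty history at time zero and has predictable intensity $\lambda_{f_\star}$. For some $\alpha\in(0,1]$ and $M>1$, we assume that $f_\star$ belongs to the class $\mathcal H(\alpha,M)$ defined by

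$$
M^{-1}\le f\le M,\qquad \int_{\mathcal W}g\le1-M^{-1},\qquad |f(u)-f(v)|\le M|u-v|^\alpha. \tag{2.1}
$$

### 2.2. The declustering map

Let $k$ be an even Lipschitz probability density supported in $[-1,1]$, with $k(0)>0$, and let $k_h=h^{-1}k(\cdot/h)$. On an interval $[a,b]$ we use the reflected kernel

$$
k_h(s-s')+k_h(s+s'-2a)+k_h(2b-s-s').
$$

The kernel $K$ is the product of these kernels within each box and is zero between boxes. For small $h$, it is symmetric, satisfies $\int K(v,u)\,du=1$, is Lipschitz in $v$ with constant $Ch^{-d_v-1}$, and obeys

$$
ch^{-d_v}\mathbf 1_{\{|u-v|\le ch\}}\le K(v,u)\le Ch^{-d_v}\mathbf 1_{\{|u-v|\le h\}}. \tag{2.2}
$$

The bandwidth is deterministic. For a fixed $\kappa>0$, we assume that

$$
h\le T^{-\kappa},\qquad Th^D\ge T^\kappa. \tag{2.3}
$$

The exposure is $X=T$ on $\mathcal Z$, and

$$
X(v)=\#\{j:\ (t_j,x_j)+v\in(0,T]\times\mathcal Z\},\qquad v\in\mathcal W.
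$$

A zero exposure, which will not occur on the events considered below, is replaced by one. This completes the definition of (1.2).

Let $\mathcal P$ be the set of functions on $\mathcal D$ that are bounded above and bounded away from zero. We write

$$
\Delta(f,f')=\|\log(f/f')\|_\infty,\qquad 
\varepsilon_T=h^\alpha+\sqrt{\frac{\log T}{Th^D}} .
$$

Throughout, $c$ and $C$ are positive constants that depend only on $d,\varrho,k,\alpha,M,\kappa$ and may change from line to line. The horizon $T$ exceeds a threshold depending on the same quantities.

### 2.3. Regular catalogs

Set

$$
\delta=1/\log T,\qquad \tau=T^{-\kappa/3}.
$$

Cut each edge of $\mathcal Z$ and $\mathcal W$ into $\lceil1/(\delta h)\rceil$ equal pieces. This partitions $\mathcal D$ into *cells*. By (2.3), every cell has volume at least $T^{\kappa/2-1}$, and there are at most $T$ cells. A *cell function* is a function that is constant on each cell. For bounded $\phi\ge0$, let $\phi^\sharp$ be the cell function equal to $\sup_I\phi$ on each cell $I$. The norm $\|\cdot\|_1$ refers to Lebesgue measure.

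Let $\mathcal U=\bigsqcup_i\mathcal C_i$ be the finite set of all candidates, counted with multiplicity. A function on $\mathcal D$ is also regarded as a function on $\mathcal U$. The next proposition contains all the information about the Hawkes process that the analysis of the iteration uses.

**Proposition 2.1.** *There are events $\Omega_T$, with $\mathbb P[\Omega_T]\to1$ uniformly over $f_\star\in\mathcal H(\alpha,M)$, on which the following hold.*

**(R1)** *Every list has length $L_i\le C\log T$, and every cell $I$ contains at most $CT|I|$ candidates.*

**(R2)** *Every cell $I\subset\mathcal Z$ contains at least $cT|I|$ candidates from lists of length one. Every cell $I\subset\mathcal W$ contains at least $cT|I|$ candidates from lists of length two.*

**(R3)** *For all unions of cells $B$ and $B'$,*

$$
\frac1T\sum_{i=1}^N\frac1{L_i}\sum_{\substack{u,u'\in\mathcal C_i\\u\ne u'}}\mathbf 1_B(u)\mathbf 1_{B'}(u')\le C|B||B'|+\tau(|B|+|B'|).
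$$

**(R4)** *We have $cT\le X\le CT$, and $|X(u)-X(v)|\le CTh$ whenever $|u-v|\le h$.*

**(R5)** *We have $\|\mathcal Ff_\star-f_\star\|_\infty\le C\varepsilon_T$.*

The proof is given in Appendix B. Property (R3) is an analogue of the discrepancy property of sparse random graphs [12]. Each list has exactly one candidate in $\mathcal Z$, so (R1) and (R2) imply $cT\le N\le CT$.

## 3. Stability of the declustering dynamics

In this section the catalog is fixed and satisfies (R1)–(R5). The argument has four steps. We first express the iteration through two Markov operators. We then bound the mean error by entropy dissipation, and the uniform error by the mean error. Finally, we combine the two bounds.

### 3.1. Relative coordinates

Fix a *reference* $f^\circ\in\mathcal P$ with $\Delta(f^\circ,f_\star)\le\delta^2$. No constant below depends on this choice. For $u\in\mathcal C_i$ and $v\in\mathcal D$, define

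$$
w(u)=\frac{f^\circ(u)}{\lambda_{f^\circ}(t_i,x_i)},\qquad \nu(u)=\frac{w(u)}T,\qquad m(v)=\sum_{u\in\mathcal U}K(v,u)\nu(u).
$$

The weights in a list sum to one and satisfy $c/L_i\le w(u)\le C/L_i$. The measure $\nu$ on $\mathcal U$ has mass $N/T\le C$.

Formula (1.2) gives $\Delta(\mathcal Ff^\circ,\mathcal Ff_\star)\le2\delta^2$ and $m=X\mathcal Ff^\circ/T$. Since $\varepsilon_T=o(\delta^2)$, properties (2.1), (R4) and (R5) imply

$$
c\le m\le C,\qquad \Big|\frac{m(u)}{m(v)}-1\Big|\le C\delta^2\quad\text{if }|u-v|\le h. \tag{3.1}
$$

For a function $\phi$ on $\mathcal U$, define the average over a list and the average over nearby candidates by

$$
P\phi(u)=\sum_{u'\in\mathcal C_i}w(u')\phi(u')\quad(u\in\mathcal C_i),
$$

$$
Q\phi(v)=\sum_{u\in\mathcal U}Q(v,u)\phi(u),\qquad Q(v,u)=\frac{K(v,u)\nu(u)}{m(v)}.
$$

In these terms, (1.2) becomes

$$
\frac{\mathcal Ff}{\mathcal Ff^\circ}=Q\Big(\frac r{Pr}\Big),\qquad r=\frac f{f^\circ}. \tag{3.2}
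$$

Since $K$ is symmetric, the measure $\pi=m\nu$ on $\mathcal U$ is invariant for $Q$. Moreover, there is $c_1\in(0,1]$ such that

$$
Q(1/w)\le C,\qquad Qw\ge c_1,\qquad \sum_{u}\frac{|Q(v,u)-Q(v',u)|}{w(u)}\le C\delta, \tag{3.3}
$$

where $v$ and $v'$ are any two points of one cell. Indeed, $Q(v,u)/w(u)=K(v,u)/(Tm(v))$, and by (R1) at most $CTh^{d_v}$ candidates lie within $2h$ of $v$. Together with (2.2), this gives the first bound. The Lipschitz property of $K$ gives $T^{-1}\sum_u|K(v,u)-K(v',u)|\le C\delta$, hence $|m(v)-m(v')|\le C\delta$ and the third bound. The second bound follows from the lower bound in (2.2), because the candidates in (R2) have $w\ge c$.

For $0\le\epsilon\le1$, an *$\epsilon$-orbit* is a sequence $(r_n)_{n\ge0}$ in $\mathcal P$ such that

$$
\Delta(r_{n+1},Qa_n)\le\epsilon,\qquad a_n=\frac{r_n}{Pr_n}. \tag{3.4}
$$

We measure its uniform error, truncated uniform error and mean error by

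$$
Z_n=\|\log r_n\|_\infty,\qquad s_n=\min\{Z_n,1\},\qquad \ell_n=\big\||r_n-1|^\sharp\big\|_1 .
$$

We have $wa_n\le1$ and $|\log a_n|\le2Z_n$. With (3.3), these give, for all $n\ge0$,

$$
r_{n+1}\le C,\qquad Z_{n+1}+\epsilon\le2(Z_n+\epsilon),\qquad w|a_n-1|\le Cs_n. \tag{3.5}
$$

For $n\ge1$ we also have $a_n\ge r_n/C$, and hence $Z_{n+1}\le Z_n+C$.

### 3.2. Entropy dissipation

Let $\varphi(r)=r-1-\log r$. Summing over each list and using $P(r/Pr)=1$ gives the familiar entropy identity for EM,

$$
\int\varphi(r/Pr)\,d\nu=\int\varphi(r)\,d\nu-\int\varphi(Pr)\,d\nu. \tag{3.6}
$$

The difficulty is that this identity holds for $\nu$, whereas $Q$ preserves $\pi$. Jensen's inequality alone therefore produces an error proportional to the entropy, which is useless far from the reference. The next proposition caps that error. Its proof inserts a Metropolis correction of $Q$ into the entropy inequality of Donsker and Varadhan [9].

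**Proposition 3.1.** *If $a>0$ is a function on $\mathcal U$ with $Pa=1$, then*

$$
\int\varphi(Qa)\,d\nu\le\int\varphi(a)\,d\nu+C\delta\min\Big\{1,\int\varphi(a)\,d\nu\Big\}.
$$

*Proof.* For distinct $u,v\in\mathcal U$, set

$$
q(v,u)=\frac{K(v,u)\nu(u)}{\max\{m(u),m(v)\}},
$$

and choose $q(v,v)$ so that each row sums to one. Since $\nu(v)q(v,u)$ is symmetric, $q$ preserves $\nu$. By (3.1), with $\theta=C\delta^2$,

$$
(1-\theta)Q(v,u)\le q(v,u)\le Q(v,u)\quad(u\ne v),
$$

and $q(v,v)=Q(v,v)+\theta_v$ with $0\le\theta_v\le\theta$. Hence $\int Q\phi\,d\nu\le(1-\theta)^{-1}\int\phi\,d\nu$ for all $\phi\ge0$. Since $\varphi(Qa)\le Q\varphi(a)$, taking $\phi=\varphi(a)$ proves the bound with the second term of the minimum.

For the first term, concavity of the logarithm gives

$$
\log Qa(v)\ge\sum_uq(v,u)\log a(u)-\sum_uq(v,u)\log\frac{q(v,u)}{Q(v,u)} .
$$

The off-diagonal terms of the last sum are nonpositive. By (2.2) and (R1), $Q(v,v)\ge c/(T\log T)$. The diagonal term is therefore at most

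$$
\theta+\theta\log\big(1+1/Q(v,v)\big)\le C\theta\log T\le C\delta .
$$

Integration against $\nu$ yields $\int\log Qa\,d\nu\ge\int\log a\,d\nu-C\delta$. Also $\int Qa\,d\nu\le\int a\,d\nu+C\theta$, because $\int a\,d\nu=N/T$. These two inequalities complete the proof. ∎

Lists of length one and two now convert the dissipated entropy into a bound on the mean error.

**Proposition 3.2.** *For every $\epsilon$-orbit and every $J\ge1$, with $\bar s=\max_{0\le n\le J}s_n$,*

$$
\sum_{n=1}^J\ell_n^2\le CZ_1s_1+CJ\big(\delta\bar s^2+\epsilon\bar s+\epsilon^2\big).
$$

*Proof.* Put $\Psi_n=\int\varphi(r_n)\,d\nu$. Then $\min\{1,\Psi_n\}\le Cs_n^2$. Since $r_1\le C$, we also have $\Psi_1\le CZ_1s_1$. Write $r_{n+1}=b\,Qa_n$ with $|\log b|\le\epsilon$. By (3.3) and (3.5), $|Qa_n-1|\le Cs_n$. The identity

$$
\varphi(bx)=\varphi(x)+(b-1)(x-1)+\varphi(b),
$$

Proposition 3.1 and (3.6) therefore give

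$$
\Psi_{n+1}\le\Psi_n-\int\varphi(Pr_n)\,d\nu+C\big(\delta s_n^2+\epsilon s_n+\epsilon^2\big). \tag{3.7}
$$

Now fix $n\ge1$. By (3.3) and (3.5), the oscillation of $Q(a_{n-1}-1)$ on a cell is at most $C\delta s_{n-1}$. Hence the oscillation of $r_n$ on a cell is at most $o_n=C(\delta s_{n-1}+\epsilon)$. Set $\phi=|r_n-1|^\sharp$ and $Y=\int|Pr_n-1|\,d\nu$. Thus $TY$ is the sum, over all lists, of the value of $|Pr_n-1|$ on the list.

On a list of length one, $Pr_n=r_n(x_i)$. Property (R2) gives

$$
\int_{\mathcal Z}\phi\le C(Y+o_n).
$$

On a list $\{x_i,u\}$ of length two, both weights are bounded below, so

$$
|r_n(u)-1|\le C|Pr_n(u)-1|+C\phi(x_i).
$$

Sum over these lists, using (R2) on the left and (R1) for the last term. This gives

$$
\int_{\mathcal W}\phi\le C\Big(Y+o_n+\int_{\mathcal Z}\phi\Big).
$$

Since $Pr_n\le C$, we have $(Pr_n-1)^2\le C\varphi(Pr_n)$. The Cauchy–Schwarz inequality now shows that

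$$
\ell_n^2\le C\int\varphi(Pr_n)\,d\nu+C\big(\delta^2s_{n-1}^2+\epsilon^2\big).
$$

Combine this with (3.7), sum over $n$, and use $\Psi_{J+1}\ge0$. ∎

### 3.3. From mean error to uniform error

For a single cell function, the ratio of the uniform norm to the mean norm can be as large as the number of cells. Along an orbit, and after summation in time, this loss disappears.

**Proposition 3.3.** *For every $\epsilon$-orbit and every $J\ge1$,*

$$
\sum_{n=1}^Js_n\le C\Big(Z_1+J\epsilon+\sum_{n=1}^J\ell_n\Big).
$$

*Proof.* Define

$$
\Gamma(r)=\max\{-\log r,\ r-1\},\qquad\psi(z)=1-e^{-z},\qquad z_n=\Gamma(r_n).
$$

The function $\Gamma$ is convex and nonnegative. For $n\ge1$, the bound $r_n\le C$ gives

$$
\psi(z_n)\le|r_n-1|\le C\psi(z_n),\qquad cs_n\le\|\psi(z_n)\|_\infty\le Cs_n,\qquad\|z_n\|_\infty\le CZ_n .
$$

Write $u'\sim u$ if $u$ and $u'$ are distinct candidates in the same list. The effect of competing candidates is described by the positive operator

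$$
G\phi(v)=\sum_u\frac{Q(v,u)}{w(u)}\sum_{u'\sim u}w(u')\phi(u').
$$

By (3.3), $G1\le C$.

*Step 1: a pointwise inequality.* We claim that, for $n\ge1$,

$$
z_{n+1}\le Q\big(z_n-w\psi(z_n)\big)+CG\psi(z_n)+C\epsilon. \tag{3.8}
$$

Fix a candidate $u$, and abbreviate the values of $r_n,z_n,a_n,w,Pr_n$ at $u$ by $r,z,a,w,R$. Put

$$
R_0=wr+1-w,\qquad\omega=\sum_{u'\sim u}w(u')|r_n(u')-1|,
$$

so that $|R-R_0|\le\omega$. We show that

$$
\Gamma(a)\le z-w\psi(z)+C\omega/w. \tag{3.9}
$$

Note that $z-w\psi(z)\ge0$. If $u$ is alone in its list, then $a=1$ and there is nothing to prove. Otherwise $R_0\ge1-w\ge c$, because the weights in a list are comparable.

We first bound $-\log a$. If $r\le1$, then

$$
-\log a=z+\log R\le z+R-1\le z-w\psi(z)+\omega.
$$

If $r>1$, then $R/r\le1+\omega$, and so $-\log a\le\omega$.

We next bound $a-1$. Since $a\le1/w$,

$$
a-\frac r{R_0}=a\,\frac{R_0-R}{R_0}\le\frac{C\omega}w .
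$$

If $r\le1$, then $r/R_0\le1$. If $r>1$, then $r/R_0-1\le(1-w)z\le z-w\psi(z)$. This proves (3.9).

Because $Qa_n\le C$, (3.4) gives $z_{n+1}\le\Gamma(Qa_n)+C\epsilon$. Jensen's inequality and (3.9) now yield (3.8).

*Step 2: expansion.* We claim that for each cell function $\phi\ge0$ there is a cell function $\sigma\ge0$ with

$$
G\phi\le C\|\phi\|_1+C\tau\|\phi\|_\infty+\sigma,\qquad\|\sigma\|_1\le C\tau\|\phi\|_1. \tag{3.10}
$$

Let $\bar G\phi$ be the cell function whose value on $I$ is

$$
\frac1{T|I|}\sum_i\frac1{L_i}\sum_{\substack{u,u'\in\mathcal C_i\\u\ne u'}}\mathbf 1_I(u)\phi(u').
$$

Apply (R3) with $B'=\{\phi>t\}$ and integrate over $0<t<\|\phi\|_\infty$. For every union of cells $B$, we obtain

$$
\int_B\bar G\phi\le\theta|B|+\tau\|\phi\|_1,\qquad\theta=C\|\phi\|_1+\tau\|\phi\|_\infty .
$$

The choice $B=\{\bar G\phi>\theta\}$ gives $\|(\bar G\phi-\theta)_+\|_1\le\tau\|\phi\|_1$.

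Call two cells *neighbors* if their distance is at most $h$, and let $\mathcal N(I)$ be the union of the neighbors of $I$, including $I$ itself. For $v\in I$, we have $|\mathcal N(I)|\le Ch^{d_v}$. By (2.2) and $w(u')\le C/L_i$,

$$
G\phi(v)\le Ch^{-d_v}\int_{\mathcal N(I)}\bar G\phi\le C\theta+Ch^{-d_v}\int_{\mathcal N(I)}(\bar G\phi-\theta)_+ .
$$

Take the last term as $\sigma$. The bound on $\|\sigma\|_1$ follows from the symmetry of the neighbor relation.

*Step 3: shrinking the exceptional part.* Put $S=\sum_{n=1}^Js_n$. Call a pair $(A,A')$ *admissible* if there are numbers $\beta_n\ge0$ and cell functions $\xi_n\ge0$, for $1\le n\le J$, such that

$$
\psi(z_n)\le\beta_n+\xi_n,\qquad\sum_{n=1}^J\beta_n\le A,\qquad\sum_{n=1}^J\|\xi_n\|_1\le A'.
$$

We claim that if $(A,A')$ is admissible, then so is

$$
\big(C(Z_1+J\epsilon+A+A'+\tau S),\ \ T^{-\kappa/4}A'\big). \tag{3.11}
$$

By truncation, we may assume $\xi_n\le\|\psi(z_n)\|_\infty\le Cs_n$. Then (3.8) and (3.10) give

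$$
z_{n+1}\le Q\big(z_n-w\psi(z_n)\big)+\gamma_n+\sigma_n,
$$

where $\gamma_n=C(\epsilon+\beta_n+\|\xi_n\|_1+\tau s_n)$ and $\sigma_n\ge0$ is a cell function with $\|\sigma_n\|_1\le C\tau\|\xi_n\|_1$.

We propagate the two error terms separately. Starting from $y_1=\|z_1\|_\infty$ and $\zeta_1=0$, define numbers $y_n$ and functions $\zeta_n,\chi_n$ on $\mathcal D$ by

$$
y_{n+1}=y_n-c_1\psi(y_n)+\gamma_n,\qquad
\chi_n=e^{-y_n}\psi(\zeta_n),\qquad
\zeta_{n+1}=Q(\zeta_n-w\chi_n)+\sigma_n .
$$

All of these are nonnegative, since $\psi(z)\le z$. We have $\psi(y_n+\zeta_n)=\psi(y_n)+\chi_n$, the map $z\mapsto z-w\psi(z)$ is nondecreasing on $[0,\infty)$, and $Qw\ge c_1$. Induction therefore gives $z_n\le y_n+\zeta_n$, and hence

$$
\psi(z_n)\le\psi(y_n)+\chi_n^\sharp .
$$

Summing the recursion for $y_n$ gives $c_1\sum_{n=1}^J\psi(y_n)\le y_1+\sum_{n=1}^J\gamma_n$. This is the bound required by the first entry of (3.11).

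For the second entry, integrate the recursion for $\zeta_n$ against the invariant measure $\pi$ and sum over $n$. By (R1), $\pi(I)\le C|I|$ for every cell, so

$$
\sum_{n=1}^J\int w\chi_n\,d\pi\le\sum_{n=1}^J\int\sigma_n\,d\pi\le C\tau A'. \tag{3.12}
$$

It remains to compare $\chi_n^\sharp$ with $\chi_n$. If a candidate $u$ and a point $v'$ lie in the same cell, then (2.2) gives $Q(v,u)\le CQ(v',u)$ for all $v$. Each $\zeta_n$ is the sum of a nonnegative cell function and the image under $Q$ of a nonnegative function. Grouping candidates by cell therefore gives

$$
\sup_I\zeta_n\le C\sum_{I'\subset\mathcal N(I)}\inf_{I'}\zeta_n .
$$

The same inequality holds for $\chi_n$, because $\psi$ is increasing, concave and zero at zero. Each cell has at most $C\delta^{-D}$ neighbors, all of the same volume as itself. Also $\int_Iw\,d\pi\ge c|I|$ by (R2). It follows that

$$
\|\chi_n^\sharp\|_1\le C\delta^{-D}\int w\chi_n\,d\pi .
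$$

Since $C\delta^{-D}\tau\le T^{-\kappa/4}$ for large $T$, this and (3.12) prove the claim.

*Step 4: conclusion.* The pair $(0,\sum_{n=1}^J\ell_n)$ is admissible. After $\lceil4/\kappa\rceil$ applications of (3.11), we obtain an admissible pair with

$$
A\le C\Big(Z_1+J\epsilon+\sum_{n=1}^J\ell_n+\tau S\Big),\qquad A'\le\frac1T\sum_{n=1}^J\ell_n .
$$

Cell functions satisfy $\|\xi\|_\infty\le T\|\xi\|_1$, so $cS\le A+TA'$. Since $\tau\to0$, the term containing $S$ on the right can be absorbed on the left. ∎

### 3.4. Global stability

**Proposition 3.4.** *There is a constant $\epsilon_0>0$ such that every $\epsilon$-orbit with $\epsilon\le\epsilon_0$ satisfies*

$$
Z_n\le C(1+Z_0)\quad\text{for all }n,\qquad\quad Z_n\le e^{-cn}+C\epsilon\quad\text{for }n\ge C(1+Z_0).
$$

*Proof.* Propositions 3.2 and 3.3 and the Cauchy–Schwarz inequality give, with $C$ independent of $J$,

$$
\min_{1\le n\le J}s_n\le C\Big(\frac{Z_1}J+\sqrt{\frac{Z_1s_1}J}+\sqrt\delta\,\bar s+\sqrt{\epsilon\bar s}+\epsilon\Big). \tag{3.13}
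$$

Suppose first that $Z_0\le1$. By (3.5), $Z_1\le2(Z_0+\epsilon)$ and $\bar s\le2^J(Z_0+\epsilon)$. The right side of (3.13) is thus at most

$$
C\big(J^{-1/2}+2^J\sqrt\delta\big)(Z_0+\epsilon)+C\sqrt{2^J\epsilon(Z_0+\epsilon)}+C\epsilon .
$$

Choose $J=J_0$ to be a large constant, and then take $T$ large. By the inequality of arithmetic and geometric means, the last expression is at most $Z_0/4+C_1\epsilon$ for a constant $C_1$. Require $C_1\epsilon_0\le1/4$. Then some $n\in[1,J_0]$ satisfies

$$
Z_n=s_n\le Z_0/4+C_1\epsilon\le1/2.
$$

Restart the orbit at that time and repeat. This gives times $n_j$, with gaps between $1$ and $J_0$, at which $Z_{n_j}\le4^{-j}+2C_1\epsilon$. Between these times, $Z_n+\epsilon$ grows by a factor of at most $2^{J_0}$. Hence

$$
Z_0\le1\quad\Longrightarrow\quad Z_n\le Ce^{-cn}+C\epsilon\ \text{ for all }n. \tag{3.14}
$$

For arbitrary $Z_0$, use $\bar s\le1$ in (3.13) and take $J=\lceil C_2(1+Z_0)\rceil$. If $C_2$ and $T$ are large and $\epsilon_0$ is small, the right side is less than one. Thus $Z_{n_*}<1$ for some $n_*\le J$. For $1\le n\le n_*$, we have $Z_n\le Z_1+Cn\le C(1+Z_0)$. From time $n_*$ onward, (3.14) applies. Both assertions follow after adjusting the constants. ∎

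## 4. Convergence and consistency

### 4.1. The fixed point

To obtain a fixed point, we use the following finite-dimensional case of the asymptotic fixed-point theorems of Browder [5] and Horn [15]. *Let $\Phi$ be a continuous self-map of a finite-dimensional normed space. If $\Phi^n$ maps the open ball of radius two into the closed unit ball for all sufficiently large $n$, then $\Phi$ has a fixed point.*

**Theorem 4.1.** *Let $f_\star\in\mathcal H(\alpha,M)$, and let the kernel and bandwidth be as in Section 2.2. On the events $\Omega_T$, whose probabilities tend to one uniformly in $f_\star$, the following hold.*

1. *The declustering map $\mathcal F$ sends $\mathcal P$ into itself and has exactly one fixed point $\widehat f$ in $\mathcal P$.*

2. *For every $f_0\in\mathcal P$, which may depend on the data,*
$$
\Delta(\mathcal F^nf_0,\widehat f)\le e^{-cn}\qquad\text{for all }n\ge C\big(1+\|\log f_0\|_\infty\big).
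$$

3. *The fixed point satisfies*
$$
\|\widehat f-f_\star\|_\infty\le C\|\mathcal Ff_\star-f_\star\|_\infty\le C\bigg(h^\alpha+\sqrt{\frac{\log T}{Th^{d+1}}}\bigg).
$$

*In particular, for $h=(\log T/T)^{1/(2\alpha+d+1)}$ and $f_0\equiv1$, all iterates with $n\ge C\log T$ satisfy*

$$
\|f_n-f_\star\|_\infty\le C\Big(\frac{\log T}T\Big)^{\alpha/(2\alpha+d+1)} .
$$

*Proof.* First take $f^\circ=f_\star$. By (3.2) and (R5), $\mathcal F$ preserves $\mathcal P$, and $\mathcal F^nf_0/f_\star$ is an $\epsilon$-orbit with

$$
\epsilon=\Delta(\mathcal Ff_\star,f_\star)\le C\|\mathcal Ff_\star-f_\star\|_\infty\le C\varepsilon_T .
$$

Let $V\subset\mathcal D$ be the finite set of positions of the candidates. The function $\mathcal Ff$ depends only on $f|_V$. Hence $\mathcal F$ induces a continuous map $\Phi$ of $\mathbb R^V$ in the coordinates $\log(f/f_\star)|_V$. Equip $\mathbb R^V$ with the maximum norm, and extend each initial condition by $f=f_\star$ outside $V$. Proposition 3.4 then shows that $\Phi$ satisfies the hypothesis of the fixed-point theorem.

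There is therefore $f\in\mathcal P$ with $\mathcal Ff=f$ on $V$, and $\widehat f=\mathcal Ff$ is a fixed point of $\mathcal F$. Applying Proposition 3.4 to the constant orbit $\widehat f/f_\star$ and letting $n\to\infty$ gives $\Delta(\widehat f,f_\star)\le C\epsilon$. This proves the third assertion.

For large $T$, we have $C\varepsilon_T\le\delta^2$, so we may now take $f^\circ=\widehat f$. By (3.2), $\mathcal F^nf_0/\widehat f$ is an $\epsilon$-orbit with $\epsilon=0$. Its initial error is at most $\|\log f_0\|_\infty+C$. Proposition 3.4 gives the second assertion, which also implies uniqueness.

Finally, the stated bandwidth satisfies (2.3) for a small $\kappa$ depending on $\alpha$ and $d$. The last bound follows from the second and third assertions. ∎

The function $\mathcal Ff_\star$ is the infeasible estimator that uses the true attribution probabilities. The third assertion says that learning these probabilities costs only a constant factor, catalog by catalog.

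The theorem also determines the behavior of initializations with $\mu>0$ and $g\ge0$. If $g$ vanishes at every candidate, one step leads to the fixed point in which all events are background events. Suppose instead that $g$ is positive at some candidate. By (2.2), the next iterate is bounded below on the cell of that candidate and on the adjacent cells. By (R2), each of these cells contains a candidate, and the background estimate is bounded below. The iterates therefore enter $\mathcal P$ after finitely many steps and converge to $\widehat f$.

### 4.2. Sampled attributions

Following Mohler et al. [19], one may sample the attributions instead of averaging over them. Given $f_n$, draw $U_i\in\mathcal C_i$ independently for each event, with probabilities $f_n(u)/\lambda_{f_n}(t_i,x_i)$, and set

$$
f_{n+1}(v)=\frac1{X(v)}\sum_{i=1}^NK(v,U_i). \tag{4.1}
$$

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, let $\|\log f_0\|_\infty\le b$ for a fixed $b$. There is a constant $C_b$ such that, with probability tending to one, the iterates (4.1) remain in $\mathcal P$ for $n\le T$ and satisfy*

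$$
\|f_n-f_\star\|_\infty\le C_b\,\varepsilon_T\qquad\text{for all }C_b\log T\le n\le T.
$$

*Proof.* Condition on a catalog in $\Omega_T$ and on $f_n\in\mathcal P$. The sum in (4.1) has independent terms in $[0,Ch^{-D}]$. Its mean is $X(v)\mathcal Ff_n(v)$, which is at most $CT$ by (R1). Both the sum and its mean are Lipschitz in $v$ with constant $CT^3$. Bernstein's inequality on a grid of mesh $T^{-3}$ gives

$$
\|f_{n+1}-\mathcal Ff_n\|_\infty\le C\varepsilon_T,
$$

except with conditional probability $T^{-2}$. We discard these exceptional events for $n\le T$.

Take $f^\circ=f_\star$ and $r_n=f_n/f_\star$. Let $Z^*=C(1+Z_0)$ be the first bound in Proposition 3.4. If $Z_n\le Z^*$, then $\mathcal Ff_n\ge ce^{-2Z^*}$ by (3.2). For large $T$, it follows that $f_{n+1}\in\mathcal P$ and that this step satisfies (3.4) with $\epsilon=C_b\varepsilon_T$. Any finite $\epsilon$-orbit extends to an infinite one by exact steps, so Proposition 3.4 gives $Z_{n+1}\le Z^*$. By induction, the iterates form an $\epsilon$-orbit up to time $T$. The second bound of Proposition 3.4 finishes the proof. ∎

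### 4.3. Optimality

**Proposition 4.3.** *If $M$ exceeds a constant depending on $d$ and $\varrho$, then*

$$
\liminf_{T\to\infty}\ \inf_{\widetilde f}\ \sup_{f\in\mathcal H(\alpha,M)}\mathbb P_f\bigg[\|\widetilde f-f\|_\infty\ge c\Big(\frac{\log T}T\Big)^{\alpha/(2\alpha+d+1)}\bigg]>0,
$$

*where the infimum is over all estimators based on the events up to time $T$.*

The proof is a standard testing argument and is given in Appendix C. Thus the rate in Theorem 4.1 is minimax for the pair $(\mu,g)$.

## 5. Discussion

For the model of Section 2, the three questions of the introduction are answered in favor of the method. Kernel declustering converges, its limit is the same for every positive initialization, and that limit is rate-optimal. The proof needs no objective function that increases along the iteration. It uses instead the structure of a typical catalog: short lists identify the two components, and competing candidates do not concentrate on small sets.

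The results are asymptotic, and we have not optimized the constants. They concern a fixed bandwidth, a compactly supported symmetric smoother, and a triggering kernel that is bounded below on a known finite window. They do not cover the variable bandwidths of [28, 19], magnitude marks, or the power-law tails used in seismology. Symmetry of the smoother is used for the invariant measure $\pi$ and in Proposition 3.1. The lower bound on $g$ provides the restoring term $Qw\ge c_1$. Extending the analysis to variable bandwidths, or to triggering kernels that vanish on part of the window, would require substitutes for these two facts.

## Appendix A. Cluster and martingale estimates

This appendix supplies the two tools used in the proof of Proposition 2.1.

### A.1. Local counts

Let $\eta_l=\eta((l,l+1]\times\mathcal Z)$ and $\Lambda(t)=1+\eta([t-1,t)\times\mathcal Z)$. The process $\Lambda$ is predictable and bounds the length of $\mathcal C(t,x)$. In particular, $\lambda_{f_\star}\le M\Lambda$.

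In the cluster representation of Hawkes and Oakes [14], immigrants arrive at rate at most $M$, and each event has a Poisson number of children with mean at most $1-M^{-1}$. The size of a family is thus dominated by the total progeny $\mathsf S$ of a Galton–Watson process with Poisson$(1-M^{-1})$ offspring, which has an exponential tail. A family of size $S$ founded at time $t$ lies in $[t,t+S]$. By adding immigrants and children, we obtain a coupling in which

$$
\eta_l\le Y_l:=\sum_q\mathsf S_q\,\mathbf 1_{\{l-\mathsf S_q\le\mathsf t_q\le l+1\}}.
$$

Here $(\mathsf t_q)$ is a Poisson process of rate $M$ on $\mathbb R$, marked with independent copies $\mathsf S_q$ of $\mathsf S$. The sequence $(Y_l)$ is stationary and ergodic, and its law depends only on $M$. For small $\theta>0$, Campbell's formula gives

$$
\log\mathbb Ee^{\theta Y_0}=M\,\mathbb E\big[(\mathsf S+1)(e^{\theta\mathsf S}-1)\big]<\infty .
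$$

By a union bound and the ergodic theorem, with probability tending to one,

$$
\max_{0\le l\le T+1}\eta_l\le C\log T,\qquad\sum_{0\le l\le T+1}(1+\eta_l)^2\le CT.
$$

If $t_j\in(l,l+1]$ and $t_j<t\le t_j+1$, then $\Lambda(t)\le1+\eta_{l-1}+\eta_l+\eta_{l+1}$. Consequently, with probability tending to one uniformly in $f_\star$,

$$
\sup_{t\le T+1}\Lambda(t)\le C\log T,\qquad
\int_0^T\Lambda(t)\,dt+\sum_{j=1}^N\ \sup_{t_j<t\le t_j+1}\Lambda(t)\le CT. \tag{A.1}
$$

In particular, $N\le CT$.

### A.2. Deviations from the compensator

Let $H(t,x)\in[0,b]$ be predictable. Write

$$
\Sigma(H)=\int H\,d\eta,\qquad \bar\Sigma(H)=\iint H\lambda_{f_\star}\,dx\,dt,
$$

with both integrals taken over $(0,T]\times\mathcal Z$. For every real $\vartheta$, the exponential supermartingale of a point process [4] gives

$$
\mathbb E\exp\Big\{\vartheta\Sigma(H)-\iint(e^{\vartheta H}-1)\lambda_{f_\star}\,dx\,dt\Big\}\le1 .
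$$

Take $\vartheta=\pm\theta/b$ with $0<\theta\le1$, and use $e^{\pm\theta x}-1\le(\pm\theta+\theta^2)x$ for $x\in[0,1]$. Markov's inequality yields, for $y>0$,

$$
\mathbb P\big[\,|\Sigma(H)-\bar\Sigma(H)|>\theta\bar\Sigma(H)+by/\theta\,\big]\le2e^{-y}. \tag{A.2}
$$

When an integrand is bounded only by $\Lambda(t)$, we multiply it by the predictable indicator of $\{\Lambda(t)\le C\log T\}$ before applying (A.2). This changes nothing on the event (A.1).

## Appendix B. Regularity of the catalog

We prove Proposition 2.1. All bounds on compensators below are stated on the event (A.1), and all exceptional probabilities tend to zero uniformly in $f_\star$.

### B.1. Upper counts

The first part of (R1) is contained in (A.1). For a cell $I\subset\mathcal Z$, the number of events located in $I$ has compensator at most

$$
M|I|\int_0^T\Lambda(t)\,dt\le CT|I|.
$$

Extend the grid of $\mathcal W$ to a tiling that covers $[0,1]\times[-1,1]^d$. It has at most $T$ tiles. For a tile $I$, let $H(t,x)$ count the earlier events whose lag to $(t,x)$ lies in $I$. Then $H\le\Lambda$, and

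$$
\bar\Sigma(H)\le M|I|\sum_j\sup_{t_j<t\le t_j+1}\Lambda(t)\le CT|I| .
$$

Apply (A.2) with $\theta=1$ and $y=3\log T$, and take a union bound. Since $T|I|\ge T^{\kappa/2}$, this proves (R1). It also proves that, for every tile $I$ of the extended grid,

$$
\#\{(j,i):\ t_j<t_i,\ (t_i-t_j,x_i-x_j)\in I\}\le CT|I|. \tag{B.1}
$$

### B.2. Short lists

Consider the blocks $(l,l+3]\subset(0,T]$ with $l=0,3,6,\dots$. Call a block *quiet* if $\eta_{l-1}\le C_0$. Since $N\le CT$, at least $T/6$ blocks are quiet when $C_0$ is a large constant.

For a cell $I$, let $E_{l,I}$ be the event that there is no point in $(l,l+1]$, that the next point $(t',x')$ has $t'\le l+2$, and that:

- if $I\subset\mathcal Z$, then $x'\in I$;
- if $I\subset\mathcal W$, then the point following $(t',x')$ lies in $(t',x')+I$.

This event is determined by time $l+3$. It produces a candidate in $I$ from a list of length one or two, respectively.

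In a quiet block, the intensity on $(l,l+1]$ is at most $M(1+C_0)$ until a point occurs. If none occurs, the intensity then lies in $[M^{-1},2M]$ up to the second subsequent point. For $I\subset\mathcal W$, the locations $x'$ from which every displacement in $I$ stays inside $\mathcal Z$ have volume at least $c$, because $\varrho<1$. Hence the conditional probability $p_l$ of $E_{l,I}$, given the history at time $l$, is at least $c|I|$ in every quiet block.

Since $\mathbb Ee^{-\mathbf 1_E}\le e^{-\mathbb P[E]/2}$ for any event $E$, successive conditioning gives

$$
\mathbb E\exp\Big\{\sum_l\big(p_l/2-\mathbf 1_{E_{l,I}}\big)\Big\}\le1 .
$$

Thus $\sum_l\mathbf 1_{E_{l,I}}\ge\frac12\sum_lp_l-3\log T$, except with probability $T^{-3}$. A union bound over the cells proves (R2).

### B.3. Expansion

For cells $I$ and $I'$, put

$$
V(I,I')=\int_0^T\!\!\int_{\mathcal Z}\ \sum_{\substack{u,u'\in\mathcal C(t,x)\\u\ne u'}}\mathbf 1_I(u)\mathbf 1_{I'}(u')\,dx\,dt .
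$$

This quantity is symmetric. We claim that $V(I,I')\le CT|I||I'|$ whenever the counts of Section B.1 hold. If both cells lie in $\mathcal Z$, then $V(I,I')=0$.

Suppose $I\subset\mathcal Z$ and $I'\subset\mathcal W$. An event $j$ contributes at most $|I'|$. It contributes only if $x_j$ lies in a set of diameter $C\delta h$ determined by the two cells. By (R1), there are at most $CT|I|$ such events.

Suppose both cells lie in $\mathcal W$. An ordered pair of distinct events contributes at most $|I|$. It contributes only if the difference of the two events lies in $I-I'$. The lag from the earlier event to the later one then belongs to one of a bounded number of tiles. By (B.1), there are at most $CT|I'|$ such pairs. This proves the claim.

For unions of cells $B$ and $B'$, take

$$
H(t,x)=\frac1{\#\mathcal C(t,x)}\sum_{\substack{u,u'\in\mathcal C(t,x)\\u\ne u'}}\mathbf 1_B(u)\mathbf 1_{B'}(u')\le\Lambda(t).
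$$

Since $\lambda_{f_\star}(t,x)\le M\,\#\mathcal C(t,x)$, the claim gives $\bar\Sigma(H)\le CT|B||B'|$.

If $B$ and $B'$ consist of $p\ge1$ and $p'\ge1$ cells, apply (A.2) with $\theta=1$ and $y=3(p+p')\log T$. There are at most $T^{p+p'}$ such pairs of sets, so the total exceptional probability tends to zero. Outside this event, simultaneously for all $B$ and $B'$,

$$
\frac{\Sigma(H)}T\le C|B||B'|+\frac{C(\log T)^2}T(p+p').
$$

Since $p+p'\le T^{1-\kappa/2}(|B|+|B'|)$, this proves (R3).

### B.4. Exposure and the true attribution weights

Property (R4) is immediate on $\mathcal Z$. On $\mathcal W$, we have $X\le N\le CT$. For a given lag, the locations whose translate remains in $\mathcal Z$ form a box with sides at least $1-\varrho$. By (R2), this box contains at least $cT$ events. By (A.1), at most $C\log T$ events occur in $(T-1,T]$. Hence $X\ge cT$.

Let $|u-v|\le h$. An event counted by exactly one of $X(u)$ and $X(v)$ either occurs after time $T-1$ or lies in one of $2d$ slabs of width at most $h$. By (R1), there are at most $C(\log T+Th)\le CTh$ such events. This proves (R4).

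For (R5), fix $v\in\mathcal D$ and take

$$
H_v(t,x)=\sum_{u\in\mathcal C(t,x)}\frac{f_\star(u)}{\lambda_{f_\star}(t,x)}K(v,u).
$$

The weights sum to one, so $0\le H_v\le Ch^{-D}$. The intensity cancels in the compensator, and we obtain

$$
\Sigma(H_v)=X(v)\,\mathcal Ff_\star(v),\qquad\bar\Sigma(H_v)=\int_{\mathcal D}K(v,u)f_\star(u)X(u)\,du .
$$

By (2.1) and (R4), $\bar\Sigma(H_v)\le CT$ and $|\bar\Sigma(H_v)-X(v)f_\star(v)|\le CTh^\alpha$.

Apply (A.2) with $\theta=\sqrt{\log T/(Th^D)}$ and $y=(3D+2)\log T$ at the points of a grid of mesh $T^{-3}$. With probability tending to one, $|\Sigma(H_v)-\bar\Sigma(H_v)|\le C\theta T$ at every grid point. Both terms are Lipschitz in $v$ with constant $CTh^{-D-1}\le CT^3$, so the bound extends to all of $\mathcal D$. Division by $X(v)$ gives (R5) and completes the proof of Proposition 2.1. ∎

## Appendix C. The minimax lower bound

We prove Proposition 4.3. Let $h=(\log T/T)^{1/(2\alpha+D)}$, and choose $p\ge ch^{-D}$ points $v_1,\dots,v_p\in\mathcal W$ at mutual distances at least $2h$. For a small constant $a>0$, define $f^{(j)}=(1,g_j)$ by

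$$
g_0=\frac1{2|\mathcal W|},\qquad g_j(u)=g_0+ah^\alpha\Big(1-\frac{|u-v_j|}h\Big)_+,\quad1\le j\le p .
$$

For large $M$ and $T$, these pairs belong to $\mathcal H(\alpha,M)$. Their mutual uniform distances are $ah^\alpha$.

Write $\mathbb P_j$ and $\lambda_j$ for the corresponding laws and intensities. The point-process likelihood formula [4], followed by Jensen's inequality within each list, gives

$$
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)=\mathbb E_j\int_0^T\!\!\int_{\mathcal Z}\lambda_j\,\varphi\Big(\frac{\lambda_0}{\lambda_j}\Big)dx\,dt
\le\mathbb E_j[N]\int_{\mathcal W}g_j\,\varphi\Big(\frac{g_0}{g_j}\Big).
$$

The cluster representation gives $\mathbb E_j[N]\le CT$. The divergence is therefore at most

$$
CTa^2h^{2\alpha+D}=Ca^2\log T.
$$

Since $\log p\ge c\log T$, we can fix $a$ so small that every divergence is at most $(\log p)/10$. By Fano's inequality [23], any rule for identifying $j$ then has a maximal error probability bounded away from zero. An estimator with uniform error less than $ah^\alpha/2$ identifies $j$, which proves the proposition. ∎
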